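# A Short Proof and a Correction of the Locality Property of Quantile Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile propagation (QP) is an approximate inference method for Gaussian process models, built on the $L_2$ Wasserstein distance (WD). Its central theorem, due to Zhang, Walder, Bonilla, Rizoiu and Xie, says that projecting a tilted distribution onto the Gaussians preserves the cavity's conditional distribution. We show that this statement is false for the Euclidean WD in which it is formulated, so it cannot be proved as printed. It holds only when the tilted distribution is already Gaussian or the updated variable is independent of the others. The original argument in fact minimizes a different quantity, the adapted WD. For that objective we prove the full conclusion, with uniqueness, by applying one elementary scalar inequality to each coordinate. The same inequality proves locality for the ordinary WD in the Mahalanobis norm of the current posterior approximation. The QP algorithm therefore needs no change.

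## 1 Introduction

Gaussian process (GP) models with non-Gaussian likelihoods require approximate inference. Expectation propagation (EP) treats one likelihood factor at a time and projects the resulting distribution back onto the Gaussians in Kullback-Leibler (KL) divergence [2]. This is affordable because of the *locality property*: the multivariate projection is determined by a univariate one [3].

Zhang et al. [1] introduced QP by replacing the KL divergence with the $L_2$ WD, and stated that locality survives the replacement. Their proof first decomposes the WD into marginal and conditional terms. It then optimizes five blocks of Gaussian parameters in succession and substitutes the results back. The initial decomposition is not valid, and the optimization that follows it can be avoided altogether.

**Contributions.** First, in Section 5.2 we give a short proof of locality for the objective actually minimized in [1], for every dimension, non-singular cavity and likelihood for which that objective is finite. The proof needs no stationarity equations or partitioned covariance matrices. It rests on a scalar inequality, stated in Section 4 and proved from scratch.

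Second, in Section 5.3 we determine exactly which quadratic costs make the ordinary WD local. The Mahalanobis costs of the cavity and of the posterior approximation always do. The Euclidean cost does only in trivial cases.

Finally, in Section 6 we give two-dimensional counterexamples to the decomposition and to the printed theorem.

## 2 Related Work

The closest work is [1], from which we take the QP update and the idea of separating conditional means from conditional noise. We know of no other proof of its locality theorem and of no earlier correction.

The nearest Gaussian to a univariate distribution in the $L_2$ WD was computed by del Barrio et al. [4] for normality testing. Theorem 1 restates this known result for random variables, and its proof uses the classical convexity argument of Knott and Smith [5]. Wang and Wei [6] study the multivariate problem and solve it for distributions that factorize in a principal component basis. After a linear change of variables, Theorem 3(a) is a result of that kind.

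Couplings built one conditional at a time appear in Rüschendorf [7] and lead to the nested, or adapted, WD [8, 9]. It is well known that this distance can exceed the ordinary WD, and Gunasingam and Wong [10] compute it between Gaussians. Muzellec and Cuturi [11] study the related Monge-Knothe plans, which are optimal first on a subspace and then on its fibres. Covariance-weighted WDs have also been used to approximate Bayesian updates [12].

## 3 Prerequisites

### 3.1 Gaussian Process Models

The latent vector $\boldsymbol f\in\mathbb R^N$ has prior $\mathcal N(\boldsymbol 0,K)$ with $K$ positive definite, and the likelihood is $\prod_j p(y_j|f_j)$. Replacing each factor by a Gaussian *site function* $t_j$ gives the posterior approximation $q$, whose covariance we denote by $\Sigma$.

### 3.2 Expectation Propagation

Fix an index $i$. The *cavity* $q^{\setminus i}\propto q/t_i$ is a Gaussian with positive definite covariance $S$. The *tilted distribution* is $\widetilde q(\boldsymbol f)\propto q^{\setminus i}(\boldsymbol f)\,p(y_i|f_i)$, and $\widetilde q_i$ is its $i$th marginal. We assume that $\widetilde q_i$ has finite variance, since otherwise its distance to every Gaussian is infinite.

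An update projects $\widetilde q$ to a Gaussian $\mathcal N$ and sets $t_i\propto\mathcal N/q^{\setminus i}$. We call $\mathcal N$ **local** if
$$\mathcal N(\boldsymbol f_{\setminus i}|f_i)=q^{\setminus i}(\boldsymbol f_{\setminus i}|f_i).$$
For non-singular $\mathcal N$, this says exactly that the new site depends on $f_i$ alone.

Let $\boldsymbol e_i$ be the $i$th unit vector, and put
$$\boldsymbol v=S\boldsymbol e_i/S_{ii},\qquad P\boldsymbol x=\boldsymbol x-x_i\boldsymbol v .$$
Then $v_i=1$ and $(P\boldsymbol x)_i=0$. Under the cavity, $P\boldsymbol f$ is uncorrelated with $f_i$, hence independent of it. Multiplying the density by a function of $f_i$ changes neither this independence nor the law of $P\boldsymbol f$. So $\boldsymbol f\sim\widetilde q$ can be written as
$$\boldsymbol f=X\boldsymbol v+\boldsymbol b+\boldsymbol z,\tag{1}$$
where $X=f_i$, $\boldsymbol b$ is constant, $\boldsymbol z$ is a centred Gaussian vector independent of $X$, and $b_i=z_i=0$. The local Gaussians are the laws obtained by replacing $X$ in (1) with a Gaussian variable independent of $\boldsymbol z$.

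### 3.3 Wasserstein Distance

Write $U(\xi,\nu)$ for the set of couplings of two laws with finite second moments.

**Definition 1 (WD).** For a symmetric positive definite matrix $M$, let $\|\boldsymbol x\|_M^2=\boldsymbol x^{\mathsf T}M\boldsymbol x$ and
$$\mathrm W_M^2(\xi,\nu)=\min_{U(\xi,\nu)}\mathbb E\|\boldsymbol f-\boldsymbol f'\|_M^2 .$$
The case $M=I$ is the Euclidean WD $\mathrm W_2$ defined in [1].

**Definition 2 (Adapted WD).** The two-stage adapted WD, with coordinate $i$ first, is
$$\mathrm{AW}_i^2(\xi,\nu)=\inf_{U(\xi_i,\nu_i)}\mathbb E\Big[(X-X')^2+\mathrm W_2^2\big(\xi(\boldsymbol f_{\setminus i}|X),\,\nu(\boldsymbol f_{\setminus i}|X')\big)\Big].$$

We use the standard fact that optimal couplings exist for continuous non-negative costs [13, Theorem 4.1]. The only other result we import is Brenier's theorem, which is needed solely to *disprove* the Euclidean statement.

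**Proposition 1** [14, Theorem 2.12]. *If $(\boldsymbol g,\boldsymbol g')$ is a $\mathrm W_2$-optimal coupling of two laws with finite second moments and $\boldsymbol g'$ has a density, then $\boldsymbol g=\nabla\psi(\boldsymbol g')$ almost surely for some convex $\psi:\mathbb R^N\to\mathbb R\cup\{+\infty\}$.*

Below, equalities between random variables hold almost surely. Candidate Gaussians may be singular, and constants count as Gaussian variables.

## 4 Quantile Propagation

### 4.1 Minimization of the Univariate WD

Let $X\sim\widetilde q_i$ have mean $\mu$, variance $\sigma^2$ and distribution function $F$, which is continuous. With $\Phi$ the standard normal distribution function, $G=\Phi^{-1}(F(X))$ is standard normal. Define
$$\sigma_\star=\mathbb E[XG]=\int_0^1F^{-1}(y)\,\Phi^{-1}(y)\,\mathrm dy,\qquad X^\star=\mu+\sigma_\star G,\qquad \delta=\sigma^2-\sigma_\star^2 .$$
The law $\mathcal N(\mu,\sigma_\star^2)$ of $X^\star$ is the QP update of [1].

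**Theorem 1.** *We have $\sigma_\star>0$. For all $\alpha,\beta\in\mathbb R$ and every Gaussian variable $Y$, however it is coupled with $X$,*
$$\mathbb E(\alpha X+\beta-Y)^2\ge\alpha^2\delta,$$
*with equality if and only if $Y=\alpha X^\star+\beta$.*

*Proof.* See Appendix A. ∎

### 4.2 Properties of the Variance Update

The variance comparison of [1, Theorem 2] follows at once.

**Corollary 1.1.** *The QP variance $\sigma_\star^2$ is at most the EP variance $\sigma^2$, with equality if and only if $\widetilde q_i$ is Gaussian.*

*Proof.* By Theorem 1, $\delta=\mathbb E(X-X^\star)^2\ge0$, so $\delta=0$ forces $X=X^\star$. If $X$ is Gaussian, taking $Y=X$ gives $\delta=0$. ∎

## 5 Locality Property

Replace $X$ by $X^\star$ in (1) to obtain
$$\boldsymbol f^\star=X^\star\boldsymbol v+\boldsymbol b+\boldsymbol z=\boldsymbol f-(X-X^\star)\boldsymbol v .\tag{2}$$
Since $X^\star$ is a function of $X$, it is independent of $\boldsymbol z$. The law of $\boldsymbol f^\star$ is therefore the local Gaussian that QP computes,
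$$\mathcal N^\star(\boldsymbol f)=\mathcal N(f_i|\mu,\sigma_\star^2)\;q^{\setminus i}(\boldsymbol f_{\setminus i}|f_i).$$
The question is which multivariate objectives $\mathcal N^\star$ minimizes.

### 5.1 Review: The Original Argument

Theorem 3 of [1] asserts that the Gaussian minimizing $\mathrm W_2(\widetilde q,\cdot)$ is local. Its proof begins by equating $\mathrm W_2^2$ with the expression in Definition 2, and works with that expression from then on.

The equality is obtained in step (b) of [1, Appendix F.2], where a coupling of $\widetilde q$ and $\mathcal N$ is conditioned on the pair $(f_i,f_i')$. The result is treated as a coupling of $\widetilde q(\cdot|f_i)$ and $\mathcal N(\cdot|f_i')$. It need not be one, because $f_i'$ may carry information about $\boldsymbol f_{\setminus i}$ beyond that in $f_i$. Section 6.1 exhibits the gap. We therefore treat the two objectives separately.

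### 5.2 Locality Property of QP

**Theorem 2.** *$\mathcal N^\star$ is the unique Gaussian minimizing $\mathrm{AW}_i^2(\widetilde q,\cdot)$, and the minimum is $\delta\|\boldsymbol v\|^2$. In particular, the minimizer is local.*

*Proof.* Let $\boldsymbol f'$ have any Gaussian law $\mathcal N$. Regress it on $X'=f_i'$ to write $\boldsymbol f'=X'\boldsymbol v'+\boldsymbol b'+\boldsymbol z'$ as in (1), taking $\boldsymbol v'=\boldsymbol e_i$ if $X'$ is constant. Since $\boldsymbol z$ and $\boldsymbol z'$ are centred, $\mathbb E\|\boldsymbol c+\boldsymbol z-\boldsymbol z'\|^2=\|\boldsymbol c\|^2+\mathbb E\|\boldsymbol z-\boldsymbol z'\|^2$ for every constant $\boldsymbol c$ and every coupling. So Definition 2 reads
$$\mathrm{AW}_i^2(\widetilde q,\mathcal N)=\min_{U(\widetilde q_i,\mathcal N_i)}\mathbb E\big\|(X\boldsymbol v+\boldsymbol b)-(X'\boldsymbol v'+\boldsymbol b')\big\|^2+\mathrm W_2^2(\operatorname{law}\boldsymbol z,\operatorname{law}\boldsymbol z').$$

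Each coordinate of $X'\boldsymbol v'+\boldsymbol b'$ is a Gaussian variable. By Theorem 1, the first term is thus at least $\sum_jv_j^2\delta$, with equality if and only if some coupling gives $X'\boldsymbol v'+\boldsymbol b'=X^\star\boldsymbol v+\boldsymbol b$. The second term vanishes if and only if $\boldsymbol z'$ has the law of $\boldsymbol z$. By (2), both conditions hold exactly when $\mathcal N=\mathcal N^\star$. ∎

**Corollary 2.1 (Locality Property of QP).** *The site function produced by the adapted WD projection is univariate, and it is computed from the marginals $\widetilde q(f_i)$ and $q^{\setminus i}(f_i)$ alone.*

*Proof.* The conditionals cancel in $\mathcal N^\star/q^{\setminus i}$, leaving $t_i\propto\mathcal N(f_i|\mu,\sigma_\star^2)/q^{\setminus i}(f_i)$. ∎

### 5.3 Locality for the Ordinary WD

When all couplings are allowed, locality depends on the norm.

**Theorem 3.** *Let $M$ be symmetric positive definite. Then $\mathrm W_M(\widetilde q,\cdot)$ attains its minimum over the Gaussians, and:*

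*(a) if $M\boldsymbol v$ is a multiple of $\boldsymbol e_i$, or if $\widetilde q_i$ is Gaussian, the unique minimizer is $\mathcal N^\star$;*

*(b) in every other case, no minimizer is local.*

*Proof.* We prove (a) here. Existence and (b) are proved in Appendix B.

If $\widetilde q_i$ is Gaussian, then $X=X^\star$ and $\widetilde q=\mathcal N^\star$. If $M\boldsymbol v$ is a multiple of $\boldsymbol e_i$, then $\boldsymbol v^{\mathsf T}MP=0$. For any coupling of $\boldsymbol f\sim\widetilde q$ with a Gaussian vector $\boldsymbol f'$, Pythagoras and Theorem 1 then give
$$\mathbb E\|\boldsymbol f-\boldsymbol f'\|_M^2=\|\boldsymbol v\|_M^2\,\mathbb E(X-f_i')^2+\mathbb E\|P\boldsymbol f-P\boldsymbol f'\|_M^2\ \ge\ \delta\|\boldsymbol v\|_M^2 .$$
Equality holds exactly when $f_i'=X^\star$ and $P\boldsymbol f'=P\boldsymbol f$, that is, when $\boldsymbol f'=\boldsymbol f^\star$. ∎

In the next two corollaries the current sites are univariate, as they are throughout a run of QP.

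**Corollary 3.1.** *The QP update is the unique $\mathrm W_M$ projection of $\widetilde q$ for $M=S^{-1}$, and also for $M=\Sigma^{-1}$, a choice that does not depend on $i$.*

*Proof.* We have $S^{-1}\boldsymbol v=\boldsymbol e_i/S_{ii}$, and $\Sigma^{-1}-S^{-1}$ is a multiple of $\boldsymbol e_i\boldsymbol e_i^{\mathsf T}$. Apply Theorem 3(a). ∎

**Corollary 3.2.** *A Euclidean WD projection of $\widetilde q$ is local if and only if $\widetilde q_i$ is Gaussian or $K_{ji}=0$ for all $j\ne i$.*

*Proof.* For $M=I$, the condition on $M\boldsymbol v$ says that $\boldsymbol e_i$ is an eigenvector of $S$. Since $S^{-1}-K^{-1}$ is diagonal, this holds if and only if $\boldsymbol e_i$ is an eigenvector of $K$. ∎

**Remark.** The squared exponential kernel used in [1] is strictly positive. With that kernel and $N\ge2$, Euclidean locality therefore fails at every update whose tilted marginal is non-Gaussian.

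## 6 Examples

### 6.1 The Two Distances Differ

Let $G_1,G_2,G_3$ be independent standard normal variables. Let $\xi$ be the law of $(G_1,\,4G_1+3G_2)$ and $\nu$ the law of $(G_3,\,4G_1+3G_2)$. This coupling shows that $\mathrm W_2^2(\xi,\nu)\le2$.

Given that the first coordinate equals $x$, the second has law $\mathcal N(4x,9)$ under $\xi$ and $\mathcal N(0,25)$ under $\nu$. Hence
$$\mathrm{AW}_1^2(\xi,\nu)=\min\mathbb E\big[(X-X')^2+16X^2+(5-3)^2\big]=20 .$$

### 6.2 Binary Classification

Take two training inputs with $K_{11}=K_{22}=1$ and $K_{12}=1/2$, the probit likelihood, the label $y_1=+1$ and constant initial sites. The first tilted distribution is
$$\widetilde q(\boldsymbol f)=2\,\Phi(f_1)\,\mathcal N(\boldsymbol f|\boldsymbol 0,K).$$
If its first marginal were Gaussian, $\log\Phi$ would be a polynomial. This is impossible, since $\log\Phi$ is non-constant and bounded on $[0,\infty)$. By Corollary 3.2, no Gaussian minimizing $\mathrm W_2(\widetilde q,\cdot)$ has the cavity's conditional $\mathcal N(f_2|f_1/2,\,3/4)$. This contradicts [1, Theorem 3] as printed.

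## 7 Conclusions

The locality of QP follows from one scalar fact: the best Gaussian approximation of $\alpha X+\beta$ is $\alpha X^\star+\beta$, with the same $X^\star$ for all $\alpha$ and $\beta$. This proves locality for the adapted objective analysed in [1] and for the ordinary WD in the Mahalanobis norm. The Euclidean statement is false outside the two trivial cases of Corollary 3.2. The algorithm and experiments of [1] use only the univariate update and are unaffected.

**Limitations and Future Work.** Our results concern a single update. The adapted distance depends on the site, and the Mahalanobis norm changes as the approximation evolves, so neither supplies a global objective or a convergence guarantee. We also do not quantify how far the Euclidean projection lies from $\mathcal N^\star$.

## A Proof of the Scalar Inequality

Since $F$ is continuous, $h=F^{-1}\circ\Phi$ is strictly increasing and $X=h(G)$. Hence $\sigma_\star=\mathbb E[(h(G)-h(0))G]>0$.

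The case $\alpha=0$ is trivial. Otherwise, replacing $Y$ by $(Y-\beta)/\alpha$ reduces the claim to $\alpha=1$, $\beta=0$. Write $Y=m+sG'$ with $s\ge0$ and $G'$ standard normal, taking $G'=G$ if $s=0$.

The function $H(t)=\int_0^th$ is strictly convex, so
$$H(G')-H(G)\ge X(G'-G),$$
with strict inequality wherever $G'\ne G$. The variable $H(G)$ lies between $h(0)G$ and $XG$, so it is integrable, and $H(G')$ has the same law. Taking expectations gives $\mathbb E[XG']\le\sigma_\star$, with equality if and only if $G'=G$. Finally, expanding the square,
$$\mathbb E(X-Y)^2=\delta+(m-\mu)^2+(s-\sigma_\star)^2+2s\big(\sigma_\star-\mathbb E[XG']\big).$$
The last three terms are non-negative. They all vanish exactly when $m=\mu$, $s=\sigma_\star$ and $G'=G$, that is, when $Y=X^\star$. ∎

## B Proof of Non-Locality

**Existence.** By the triangle inequality, $(\boldsymbol c,B)\mapsto\mathrm W_M(\widetilde q,\mathcal N(\boldsymbol c,BB^{\mathsf T}))$ is continuous on $\mathbb R^N\times\mathbb R^{N\times N}$ and tends to infinity with $\|\boldsymbol c\|+\|B\|$. It therefore attains its minimum.

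**Part (b).** Suppose that a minimizer $\mathcal N$ is local. Let $(\boldsymbol f,\boldsymbol f')$ be a $\mathrm W_M$-optimal coupling of $\widetilde q$ and $\mathcal N$, and put $\boldsymbol d=\boldsymbol f-\boldsymbol f'$. Then $\boldsymbol f'$ minimizes $\mathbb E\|\boldsymbol f-\cdot\|_M^2$ among all Gaussian vectors on this probability space. We show that one of the conditions in (a) must hold.

*Step 1: $\boldsymbol f'=\boldsymbol f^\star$.* For every matrix $A$ and $\varepsilon\in\mathbb R$, the vector $\boldsymbol f'+\varepsilon A\boldsymbol f'$ is Gaussian. Minimality at $\varepsilon=0$ gives $\mathbb E[\boldsymbol d^{\mathsf T}MA\boldsymbol f']=0$. Choosing $A=M^{-1}P^{\mathsf T}P$ yields $\mathbb E[(P\boldsymbol d)^{\mathsf T}P\boldsymbol f']=0$, and so
$$\mathbb E\|P\boldsymbol f\|^2=\mathbb E\|P\boldsymbol f'\|^2+\mathbb E\|P\boldsymbol d\|^2 .$$
By locality, $P\boldsymbol f'$ and $P\boldsymbol f$ have the same law. Thus $P\boldsymbol d=\boldsymbol 0$, that is, $\boldsymbol d=(X-f_i')\boldsymbol v$. Comparing $\boldsymbol f'$ with the Gaussian vector $\boldsymbol f^\star$ of (2) now gives
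$$\mathbb E(X-f_i')^2\le\mathbb E(X-X^\star)^2=\delta .$$
By Theorem 1, $f_i'=X^\star$, and hence $\boldsymbol f'=\boldsymbol f^\star$.

*Step 2: the transport map is a gradient.* Put $\boldsymbol u=M\boldsymbol v$ and $r(t)=h((t-\mu)/\sigma_\star)-t$, with $h$ as in Appendix A. The function $r$ is locally bounded and $X-X^\star=r(X^\star)$, so (2) gives
$$M\boldsymbol f=M\boldsymbol f^\star+r(f_i^\star)\,\boldsymbol u .$$
With the marginals fixed, minimizing $\mathbb E\|\boldsymbol f-\boldsymbol f'\|_M^2$ is the same as maximizing $\mathbb E[(M\boldsymbol f)^{\mathsf T}\boldsymbol f']$. By Step 1, $(M\boldsymbol f,\boldsymbol f^\star)$ is therefore a $\mathrm W_2$-optimal coupling of its marginals.

Since $\sigma_\star>0$ and $S$ is positive definite, $\boldsymbol f^\star$ has an everywhere positive density. Proposition 1 thus provides a convex $\psi$ with
$$\nabla\psi(\boldsymbol x)=M\boldsymbol x+r(x_i)\,\boldsymbol u\quad\text{for almost every }\boldsymbol x\in\mathbb R^N.\tag{3}$$
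A convex function that is finite almost everywhere is finite everywhere and locally Lipschitz. So (3) also holds in the sense of distributions.

*Step 3: mixed derivatives commute.* For $j\ne i$, differentiating (3) in the sense of distributions and using the symmetry of $M$ gives
$$0=\partial_i\partial_j\psi-\partial_j\partial_i\psi=u_j\,r'(x_i).$$
If $u_j=0$ for all $j\ne i$, then $M\boldsymbol v$ is a multiple of $\boldsymbol e_i$. Otherwise $r$ is almost everywhere constant, and $X=X^\star+r(X^\star)$ is Gaussian. These are the two conditions in (a). ∎

Excluding singular Gaussians does not rescue locality. If $\mathcal N$ is non-singular, then so are the only competitors used above, namely $\boldsymbol f^\star$ and $\boldsymbol f'+\varepsilon A\boldsymbol f'$ for small $\varepsilon$.
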